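# Bilinear Compressive Security with Rounded Filters: Semantic Security and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear Compressive Security (BCS) encrypts a plaintext $x$ as $h*Qx$, where $Q$ is a reused secret $m\times n$ matrix and $h$ is a fresh filter from a public distribution. Existing analyses count the observations needed to determine $Q$. We ask whether any filter distribution makes BCS semantically secure while still allowing efficient decryption.

Under the Learning with Errors assumption with subexponential modulus, the answer is yes, for the usual Gaussian key. Every efficiently samplable filter with nonvanishing spectrum has an exponentially small perturbation that lets the receiver decrypt all quantized plaintexts in polynomial time, and that gives an efficient adversary no additional information. Applied to a wide log-normal filter, this yields security against arbitrary polynomial-time chosen-plaintext attacks. A variant with one dependent row in the key handles unquantized sparse plaintexts with the usual number of compressed sensing measurements.

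We also determine the price. For every key distribution, semantic security forces the logarithm of the filter's spectrum to have superpolynomial range. For Gaussian keys and a log-spectrum of polynomially bounded standard deviation $L$, the smallest achievable advantage in distinguishing two orthogonal plaintexts of equal norm is of order $\min(1,\sqrt m/L)$. Both lower bounds are unconditional.

## I. Introduction

A compressed sensing matrix $Q\in\mathbb C^{m\times n}$ can double as a secret key: Alice sends $Qx$, and Bob finds the sparse plaintext $x$ by sparse recovery [3], [4]. A Gaussian matrix that is used once reveals only the norm of $x$ [5]. A matrix that is reused can be computed from $n$ linearly independent known plaintexts. The customary remedy is to generate a new secret matrix for every message, for instance from a keystream or a counter [6], [7].

### A. Bilinear compressive security

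Flinth, Orlicki, Einsele and Wunder [2] proposed to keep $Q$ fixed and to send
$$y=h*Qx,\qquad h\sim\mathcal D .$$
The distribution $\mathcal D$ is public, and the filter depends on neither the key nor the plaintext. There is no shared state and no separate nonce.

In [2] and in its extension by Flinth, Einsele, Kylberg, Orlicki and Wunder [1], security is measured by the number of observations that an eavesdropper, Eve, needs to determine $Q$. These works relate key retrieval to phase retrieval and prove a worst-case lower bound of order $\max(n,n^2/s^2)$ for $s$-sparse plaintexts. The paper [1] also gives a covariance-based attack, together with filters that defeat it.

### B. Hiding the plaintext

A polynomial lower bound for key retrieval leaves open what Eve learns about a plaintext. The standard requirement is *semantic security* [9]: after any polynomial number of chosen plaintexts, Eve should still be unable to tell the encryptions of two plaintexts apart. Since $\mathcal D$ is a free parameter of BCS, we ask:

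> *Is there a public filter distribution for which BCS is semantically secure and Bob can decrypt efficiently? If so, what must it look like?*

Two observations in [1] lead to this question. First, a dense Gaussian filter makes key retrieval impossible, but is set aside because sparse blind deconvolution does not apply to it. Second, the filter resembles the noise in Learning Parity with Noise, although no formal connection is claimed. We show that an arbitrarily destructive filter can be made decodable without helping Eve, and the proof is a reduction from Learning with Errors (LWE) [10].

### C. Earlier work

To our knowledge, neither a proof of semantic security nor a bound valid for general filter distributions was known for BCS. Our tools have the following origins.

The reciprocal Fourier coefficients of our ciphertexts are approximate multiples of a hidden number. Such samples occur in Regev's cryptosystem [11] and in the approximate common divisor problem [12], [13]. Cheon and Stehlé [15] reduced LWE to that problem, using the one-dimensional form of LWE due to Brakerski et al. [14]. Lemmas 11 and 12 adapt these two reductions. In the earlier cryptosystems the divisor is the key. Here it is a linear function of an adaptively chosen plaintext, so Bob does not know it either. In addition, the samples must imitate a prescribed filter distribution.

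Bob finds the plaintext by lattice reduction [17], following Lagarias and Odlyzko [18] and Frieze [19]. Related decoders for Gaussian measurements appear in [20], [21]. A random scalar multiplier was used to mask the plaintext energy in [8]; our log-normal filter applies this idea to each frequency. Section VI uses the standard principle of hybrid encryption.

### D. Contributions

- We show that every samplable filter distribution has a *rounded* version which permits efficient decryption and, under LWE, leaks no more than the original (Theorem 5).
- We deduce that BCS with a Gaussian key is semantically secure for an explicit filter distribution (Theorem 8).
- We prove that no filter with polynomially bounded log-spectrum is semantically secure, whatever the key (Theorem 14). For Gaussian keys we find the optimal advantage up to a constant factor (Corollary 17).
- We give a semantically secure instance with phase-symmetric filters, unquantized $s$-sparse plaintexts and $m=O(s\log(en/s))$ (Theorem 18).

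Section II fixes the model. Section III states the main theorem and derives its consequences, and Section IV proves it. The attacks are in Section V, and the variant for unquantized plaintexts is in Section VI.

## II. System model

### A. Notation

We write $\iota$ for the imaginary unit, $\mathbb D$ for the unit disc, and $\square=[0,1)+\iota[0,1)$. Every $z\in\mathbb C$ splits as $z=\lfloor z\rfloor+\{z\}$ with $\lfloor z\rfloor\in\mathbb Z[\iota]$ and $\{z\}\in\square$. Its distance to $\mathbb Z[\iota]$ is $\operatorname{dist}(z)$. Two random variables are *$t$-close* if their total variation distance is at most $t$. The symbols $c$, $C$ and $O(\cdot)$ refer to absolute positive constants.

The Fourier transform is $\widehat v(f)=\sum_t v(t)e^{-2\pi\iota ft/m}$ for $f\in\{0,\dots,m-1\}$. Let $A$ be the matrix obtained by transforming each column of $Q$. Then
$$\widehat y(f)=\widehat h(f)\,(Ax)_f .$$
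The key is *Gaussian* if $A$ has independent standard complex Gaussian entries. Equivalently, $Q$ has independent complex Gaussian entries of variance $1/m$.

### B. Plaintexts and filters

Let $\lambda$ be the security parameter, assumed large, and put $\gamma=2^{-\lambda}$. *Efficient* means probabilistic polynomial time in $\lambda$, and *negligible* means smaller than every inverse polynomial. Until Section VI, the plaintexts are quantized:
$$\mathcal X=\{x\in\mathbb Z[\iota]^n:\ 0<\|x\|_2\le P\},\qquad |\mathcal X|\le(3P)^{2n}.$$
Here $m,n,P$ are efficiently computable positive integers, and $m$, $n$ and $\log P$ are polynomially bounded. As in [1], decryption means finding $x$ up to a nonzero scalar.

A ciphertext is presented by its Fourier coefficients in floating-point form. The exponents are written in binary, and an algorithm may read as many mantissa digits as its running time allows. Bob will need only a fixed polynomial number of digits.

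**Definition 1.** Let $h_0\sim\mathcal D_0$.

(a) $\mathcal D_0$ is *samplable* if an efficient algorithm outputs a vector $\alpha$ of nonzero finite floating-point numbers that can be coupled with $h_0$ so that, except with negligible probability, $|\widehat h_0(f)/\alpha_f-1|\le\gamma^2$ for all $f$.

(b) The *spread* of $\mathcal D_0$ is
$$\Big(\frac1m\sum_f\operatorname{Var}\ln|\widehat h_0(f)|\Big)^{1/2}.$$
It is infinite if a coefficient vanishes with positive probability.

### C. Adversarial model

**Attack model 2 (Chosen plaintexts).** Eve may adaptively request encryptions of plaintexts of her choice, each with a fresh filter. Once, she submits a *challenge pair* $x^0,x^1$ and receives an encryption of $x^b$ for a hidden bit $b$. She finally outputs a bit. Her *advantage* is
$$\Pr(\text{output }1\mid b=1)-\Pr(\text{output }1\mid b=0).$$
The scheme is *semantically secure* if every efficient Eve has negligible advantage.

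**Assumption 3 (LWE).** Let $q\ge2^\lambda$ be any efficiently computable power of two with $\log q$ polynomially bounded. Then there are an efficiently computable, polynomially bounded $d$ and an efficiently samplable distribution $\chi$ on $\mathbb Z\cap[-d,d]$ with the following property. For $\mathbf s\sim\chi^d$, no efficient algorithm distinguishes, with non-negligible advantage, independent samples
$$(\mathbf c,\ \langle\mathbf c,\mathbf s\rangle+e\bmod q),\qquad \mathbf c\text{ uniform in }\mathbb Z_q^d,\quad e\sim\chi,$$
from uniform samples in $\mathbb Z_q^{d+1}$.

This is decisional LWE with subexponential modulus-to-noise ratio, in its short-secret normal form. One takes for $\chi$ a truncated discrete Gaussian and for $d$ a sufficiently large power of $\log q$. The assumption then follows from the worst-case quantum hardness of approximating standard lattice problems within $2^{d^{\epsilon}}$ for some $\epsilon>0$ [10], [16], [22].

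## III. Security analysis

### A. Rounded filters

Let $\lceil t\rceil_2$ be the least power of two that is at least $t$. We fix
$$V=\lceil2^\lambda m(3P)^n\rceil_2,\qquad R=2^{2(n+m)+3}P,\qquad K=\lceil2^\lambda(3R)^{1+2n/m}\rceil_2,$$
$$\beta=\frac1{32V^2K},\qquad \tau=\frac{\beta\gamma}{V},\qquad q=\frac V\tau,\qquad N=q^d,\qquad 2^B=\frac{NV}{\gamma^2},\tag{1}$$
where $d$ is the dimension that Assumption 3 provides for $q$. All these numbers have polynomially many digits.

**Definition 4.** Let $\alpha\ne0$ and $\omega\in\square$. Write $1/\alpha=2^jg_0$ with $j\in\mathbb Z$ and $2^B\le|g_0|<2^{B+1}$. Draw $\xi,\varepsilon$ independently and uniformly from $\mathbb D$, and put
$$g=g_0(1+\gamma\xi),\qquad \tilde g=\lfloor g\rfloor+\omega+\beta\varepsilon .$$
Define
$$\operatorname{Blur}(\alpha)=\frac{2^{-j}}{g}=\frac{\alpha}{1+\gamma\xi},\qquad \operatorname{Round}(\alpha;\omega)=\frac{2^{-j}}{\tilde g}.$$
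The *rounded version* $\mathcal D$ of a samplable $\mathcal D_0$ draws $\alpha$ from the sampler and sets $\widehat h(f)=\operatorname{Round}(\alpha_f;0)$, independently for each $f$.

Thus rounding moves the rescaled reciprocal of each Fourier coefficient very close to a Gaussian integer. It uses neither the key nor the plaintext. The offset $\omega$ is needed only in Section VI. Since $|\tilde g-g|\le3$, we always have
$$|\tilde g/g_0-1|\le2\gamma,\qquad 2^{B-1}\le|\tilde g|\le2^{B+2}.\tag{2}$$

**Theorem 5.** *Let the key be Gaussian, let $\mathcal D_0$ be samplable, and let $\mathcal D$ be its rounded version.*

*(a) An efficient algorithm, given the key, decrypts $h*Qx$ for $h\sim\mathcal D$. With probability at least $1-3\gamma^2$ over $Q$ and $h$, it succeeds for all $x\in\mathcal X$ simultaneously.*

*(b) Under Assumption 3, no efficient algorithm distinguishes the following two oracles on $\mathcal X$ with non-negligible advantage:*

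- *the **real** oracle, which encrypts with $h\sim\mathcal D$;*
- *the **ideal** oracle, which encrypts with $h_0\sim\mathcal D_0$ and divides each Fourier coefficient of the result by an independent copy of $1+\gamma\xi$.*

*This holds even if the algorithm is given the noisy key $H=A+\gamma G$, where $G$ is an independent copy of $A$.*

By (2), the two filters can be coupled so that their spectra agree to relative accuracy $3\gamma$, except with negligible probability. The last step of the ideal oracle is one that Eve can perform herself. Part (b) therefore turns every efficient attack on $\mathcal D$ into an equally successful attack on $\mathcal D_0$.

We defer the proof to Section IV and first draw the consequences. Call a key *regular* if $1/V\le|(Ax)_f|\le V$ for all $x\in\mathcal X$ and all $f$.

**Lemma 6.** *A Gaussian key is regular with probability at least $1-2\gamma^2$.*

*Proof.* Each $(Ax)_f$ is complex Gaussian with variance at least $1$, so $\Pr(|(Ax)_f|<1/V)\le V^{-2}$. A union bound gives $m(3P)^{2n}V^{-2}\le\gamma^2$. Also $|(Ax)_f|\le P\|A\|_{\mathrm F}$, and Markov's inequality gives $\Pr(P\|A\|_{\mathrm F}>V)\le mnP^2V^{-2}\le\gamma^2$. ∎

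### B. Gaussian filters

The Gaussian filter of [1] becomes usable after rounding, and it still protects the key.

**Corollary 7.** *Suppose that Assumption 3 holds, that $m,n\ge\lambda$, and that the key is Gaussian. Let $\mathcal D$ be the rounded version of the standard complex Gaussian filter. Then an efficient chosen-plaintext attack has only negligible probability of finding $\tilde Q$ with $\min_{\mu\in\mathbb C}\|Q-\mu\tilde Q\|_{\mathrm F}\le\frac12\|Q\|_{\mathrm F}$.*

*Proof.* Let $\tilde A$ be the transform of $\tilde Q$, scaled to Frobenius norm one. Success implies $|\langle A,\tilde A\rangle|\ge\frac{\sqrt3}2\|A\|_{\mathrm F}$. Consider the distinguisher that runs Eve, without showing her $H$, and accepts if $|\langle H,\tilde A\rangle|\ge\frac34\|H\|_{\mathrm F}$.

Except with negligible probability, all rows of $A$ and $G$ have squared norm in $[n/2,2n]$. On this event, success implies acceptance, and acceptance implies $|\langle A,\tilde A\rangle|\ge\frac12\|A\|_{\mathrm F}\ge\sqrt{mn/8}$. By Theorem 5(b), it suffices to bound the probability of the last inequality for the ideal oracle.

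The ideal oracle is unchanged when the rows of $A$ are multiplied by unit scalars. Condition on Eve's view and on the rows up to phase. Then $\langle A,\tilde A\rangle=\sum_f\theta_fz_f$ with independent uniform phases $\theta_f$ and constants satisfying $\sum_f|z_f|^2\le2n$. Hoeffding's inequality for the real and imaginary parts bounds the probability by $4e^{-m/64}$. ∎

### C. Log-normal filters

To hide the plaintext, the filter must also conceal the moduli $|(Ax)_f|$. For an efficiently computable $L\in[1,2^\lambda]$, let $\mathcal N_L$ be the distribution given by
$$\widehat h_0(f)=\exp(LZ_f+\iota\phi_f),$$
where the $Z_f$ are standard real Gaussians, the $\phi_f$ are uniform on $[0,2\pi)$, and all are independent. It is samplable by a sampler that clips $Z_f$ to $[-\lambda,\lambda]$, so that the exponents have $O(\lambda)$ bits. Its rounded version has spread $(1+o(1))L$.

**Theorem 8.** *Suppose that Assumption 3 holds. Consider BCS with a Gaussian key and the rounded version of $\mathcal N_L$.*

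*(a) If $L=2^\lambda$, the scheme is semantically secure on $\mathcal X$.*

*(b) For general $L$, suppose that the challenge pair must come from a fixed set $\mathcal X_0\subseteq\mathcal X$ of plaintexts of equal norm. Then, up to a negligible term, every efficient Eve has advantage at most*
$$\frac{2\sqrt m+\ln|\mathcal X_0|+1}{L}.$$

*Proof.* A distinguisher can play the game of Attack model 2 with Eve. By Theorem 5(b), we may thus replace the filter by $\mathcal N_L$ itself. We may then give Eve the key, after which she can answer her own queries.

The phases of the challenge ciphertext are uniform and independent of its moduli. Its log-moduli form a Gaussian vector with mean $(\ln|(Ax^b)_f|)_f$ and covariance $L^2I$. The two possible challenge ciphertexts are therefore $\|D\|_2/(2L)$-close, where
$$D_f=\ln|(Ax^1)_f|-\ln|(Ax^0)_f| .\tag{3}$$
For a regular key, $\|D\|_2\le2\sqrt m\ln V$ for all pairs. This is polynomially bounded, which proves (a).

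For (b), put $\psi^x_f=\ln(|(Ax)_f|/\|x\|_2)$. Since $D=\psi^{x^1}-\psi^{x^0}$, the advantage is at most $\mathbb E\max_{x\in\mathcal X_0}\|\psi^x\|_2/L$. For fixed $x$ the entries of $\psi^x$ are independent, and
$$\Pr(|\psi^x_f|>t)\le e^{-2t}+\exp(-e^{2t})\le2e^{-2t}.$$
Hence $|\psi_f^x|$ is stochastically dominated by $(1+|\Gamma_f|^2)/2$, where $\Gamma$ is a standard complex Gaussian vector. It follows that $\|\psi^x\|_2$ is dominated by $(\sqrt m+\|\Gamma\|_4^2)/2$.

The function $\|\Gamma\|_4$ is $1$-Lipschitz and has mean at most $(2m)^{1/4}$. By Gaussian concentration, it exceeds $(2m)^{1/4}+\sqrt t$ with probability at most $e^{-t}$. Thus $\Pr(\|\psi^x\|_2>2\sqrt m+t)\le e^{-t}$. A union bound over $\mathcal X_0$ and integration over $t$ prove the claim. ∎

The proof shows that with the unrounded filter $\mathcal N_{2^\lambda}$, even Bob learns essentially nothing from a ciphertext. He can decrypt only because of a perturbation of relative size $O(2^{-\lambda})$.

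## IV. Proof of Theorem 5

### A. Correctness

For a lattice of rank $r$ with an integer basis, the LLL algorithm [17] finds in polynomial time a nonzero vector at most $2^{(r-1)/2}$ times as long as a shortest one. Bob uses it as follows.

**Algorithm 1 (Decryption).** The input is $A$ and $\widehat y$.

1. From each $\widehat y(f)$, determine an integer $t_f$ such that $u_f=2^{t_f}/\widehat y(f)$ satisfies $4V2^B\le|u_f|\le16V2^B$.
2. Compute $T\in\mathbb Z[\iota]^{m\times n}$ with $|T_{fi}-Ku_fA_{fi}|\le1$.
3. Apply LLL to the following lattice of real rank $2(n+m)$:
$$\Lambda=\{(x',\,Tx'-Kk'):\ x'\in\mathbb Z[\iota]^n,\ k'\in\mathbb Z[\iota]^m\}.$$
4. Return the component $x'$ of the vector found.

**Proposition 9.** *Fix any value $h$ of the rounded filter. With probability at least $1-3\gamma^2$ over the key, Algorithm 1 maps $h*Qx$ to a nonzero multiple of $x$ for every $x\in\mathcal X$.*

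*Proof.* Suppose first that the key is regular. By Definition 4, $u_f(Ax)_f=2^{\kappa_f}\tilde g_f$ for some integer $\kappa_f$. Comparing moduli and using (2) gives $1\le2^{\kappa_f}\le32V^2$. Therefore
$$\operatorname{dist}(u_f(Ax)_f)\le32V^2\beta=1/K .$$
For every $x'$ we have $|(Tx')_f-Ku_f(Ax')_f|\le\sqrt n\|x'\|_2$. Hence $\Lambda$ contains a vector with first component $x$ and length at most $P+\sqrt m(1+\sqrt nP)\le3\sqrt{mn}\,P$.

The vector found by LLL thus has length at most $R_0=3\cdot2^{n+m}\sqrt{mn}\,P$. Its first component $x'$ is nonzero because $K>R_0$. Since $(1+\sqrt n)R_0\le R$, it satisfies
$$\|x'\|_2\le R,\qquad \operatorname{dist}(u_f(Ax')_f)\le R/K\quad\text{for all }f.\tag{4}$$

It remains to bound the probability, for an unconditioned Gaussian key, that (4) holds for some $x\in\mathcal X$ and some $x'\in\mathbb Z[\iota]^n\setminus\mathbb Cx$. Fix such a pair, and let $x^\perp$ be the component of $x'$ orthogonal to $x$. The Gram determinant of $x,x'$ is a positive integer, so $\|x^\perp\|_2\ge1/P$.

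The vector $Ax^\perp$ is independent of $Ax$, and $u$ is a function of $Ax$. Given $Ax$, the numbers $u_f(Ax')_f$ are therefore independent complex Gaussians with variances at least $|u_f|^2/P^2\ge1$. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. So each of these Gaussians, reduced modulo $\mathbb Z[\iota]$, has density at most $(1+\pi^{-1/2})^2<9/\pi$.

Consequently (4) has probability at most $(3R/K)^{2m}$. There are at most $(3R)^{4n}$ pairs to consider, and $(3R)^{4n}(3R/K)^{2m}\le\gamma^{2m}$ by the choice of $K$. Lemma 6 completes the proof. ∎

### B. Indistinguishability

We will hide LWE secrets in the low-order digits of the key and produce ciphertexts from LWE samples. We begin with three elementary estimates.

**Lemma 10.** *Let $U$ be uniform on the disc with centre $z$ and radius $\varrho$.*

*(a) $U$ is $O((|z-z'|+|\varrho-\varrho'|)/\varrho)$-close to a uniform point of the disc with centre $z'$ and radius $\varrho'$.*

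*(b) If $v$ is independent of $U$ and uniform on $N\square$, then $N\lfloor U/N\rfloor+v$ is $O(N/\varrho)$-close to $U$.*

*(c) If $\varrho\ge1$, the real or imaginary part of $U$ lies within $t$ of an integer with probability $O(t)$.*

*Proof.* For (a), put $t=|z-z'|+|\varrho-\varrho'|$ and assume $t<\varrho$. Both discs lie between the discs of radii $\varrho-t$ and $\varrho+t$ about $z$. For (b), the two densities agree on every grid cell contained in the disc, and these cells cover the concentric disc of radius $\varrho-\sqrt2N$. For (c), we may assume $t\le1/2$. The event then consists of $O(\varrho)$ strips, each meeting the disc in area $O(t\varrho)$. ∎

The reciprocal of $\operatorname{Blur}(\alpha)$ is uniform on the disc with centre $1/\alpha$ and radius $\gamma/|\alpha|$. Part (a) therefore gives
$$|\alpha'/\alpha-1|=O(\gamma^2)\quad\Longrightarrow\quad\operatorname{Blur}(\alpha')\text{ is }O(\gamma)\text{-close to }\operatorname{Blur}(\alpha).\tag{5}$$

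Next we pack an LWE secret $\mathbf s$ into a single small real number, as in [14]. Put $\delta(\mathbf s)=\sum_{t=1}^d s_tq^{-t}$. Then
$$|\delta(\mathbf s)|\le2d/q,\qquad N\delta(\mathbf s)\in\mathbb Z .\tag{6}$$

**Lemma 11.** *Let $(\mathbf c,b)$ have entries in $\{0,\dots,q-1\}$, with $\mathbf c$ uniform. Draw $U,U'$ independently and uniformly from $[0,1)$, and put*
$$v=U+\sum_{t=1}^dc_tq^{t-1},\qquad z=\frac{b+U'}q .$$
*Then $v$ is uniform on $[0,N)$. If $(\mathbf c,b)$ is an LWE sample with secret $\mathbf s$, then $\operatorname{dist}(z-v\delta(\mathbf s))\le3d^2/q$. If $(\mathbf c,b)$ is uniform, then $z$ is uniform on $[0,1)$ and independent of $v$.*

*Proof.* The claims about distributions are immediate. For each $t$, the number $vq^{-t}$ is the sum of an integer, $c_t/q$, and a remainder in $[0,1/q)$. Modulo one, $v\delta(\mathbf s)$ is thus within $\|\mathbf s\|_1/q\le d^2/q$ of $\langle\mathbf c,\mathbf s\rangle/q$. In the LWE case, $z$ is within $(d+1)/q$ of the same value modulo one. ∎

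We now show how to produce one Fourier coefficient of a ciphertext. The inputs are $\alpha$, $\omega$, a number $w'$ with $1/V\le|w'|\le V$, and a random pair $(v,z)\in\mathbb C^2$ with $v$ uniform on $N\square$. Form $j$, $g$ and $\varepsilon$ as in Definition 4, independently of $(v,z)$, and compute
$$u=N\Big\lfloor\frac g{Nw'}\Big\rfloor+v,\qquad \zeta=\{uw'+z\},\qquad u^\star=u-\frac{\zeta-\omega-\beta\varepsilon}{w'},\qquad Y=\frac{2^{-j}}{u^\star}.\tag{7}$$

**Lemma 12.**

*(a) Let $\eta$ be a fixed number with $|\eta|\le\tau$ and $N\eta\in\mathbb Z[\iota]$. If $\operatorname{dist}(z-v\eta)\le\tau$ always holds, then $Y$ is $O(\gamma)$-close to $(w'+\eta)\operatorname{Round}(\alpha;\omega)$.*

*(b) If $\{z\}$ is uniform on $\square$ and independent of $v$, then $Y$ is $O(\gamma)$-close to $w'\operatorname{Blur}(\alpha)$.*

*Proof.* The variable $g/w'$ is uniform on a disc of radius at least $\gamma2^B/V=N/\gamma$. By Lemma 10(b),
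$$u\ \text{ is }O(\gamma)\text{-close to }\ g/w' .\tag{8}$$

(a) Put $w=w'+\eta$ and $\rho=\eta/w'$, so that $|\rho|\le V\tau=\beta\gamma$. We must show that $wu^\star$ is $O(\gamma)$-close to $\tilde g$.

Write $z\equiv v\eta+e$ modulo $\mathbb Z[\iota]$, with $|e|\le\tau$. Since $u-v\in N\mathbb Z[\iota]$ and $N\eta\in\mathbb Z[\iota]$, we have $u\eta\equiv v\eta$. Hence $\zeta=\{uw+e\}$, and
$$wu^\star=\lfloor uw+e\rfloor+\omega+\big[-e-\rho(\zeta-\omega)+(1+\rho)\beta\varepsilon\big].$$
Given $(\xi,v,z)$, the bracket is uniform on a disc of radius $|1+\rho|\beta$ whose centre has modulus at most $3\beta\gamma$. By Lemma 10(a), replacing the bracket by $\beta\varepsilon$ changes the distribution by $O(\gamma)$.

As $\varepsilon$ is independent of $\lfloor uw+e\rfloor$, it remains to compare the latter with $\lfloor g\rfloor$. By (8), $uw$ is $O(\gamma)$-close to $(1+\rho)g$. By Lemma 10(a), this is $O(|\rho|/\gamma)$-close to $g$, and $|\rho|/\gamma\le\beta\le\gamma$. Lemma 10(c) now shows that, except with probability $O(\gamma)$, both coordinates of $uw$ are farther than $\tau$ from the integers. In that case $\lfloor uw+e\rfloor=\lfloor uw\rfloor$. Since $\lfloor uw\rfloor$ is $O(\gamma)$-close to $\lfloor g\rfloor$, the claim follows.

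(b) Here $\zeta$ is uniform on $\square$ and independent of $u$. Thus $w'u^\star$ is the sum of $uw'$ and an independent shift of modulus at most $3$. By (8) and Lemma 10(a), it is $O(\gamma)$-close to $g$. ∎

The computation (7) does not involve $\eta$, and this is what makes a reduction possible. We prove slightly more than Theorem 5(b) by letting the adversary choose $\alpha$ and $\omega$.

**Proposition 13.** *Suppose that Assumption 3 holds and that the key is Gaussian. An efficient algorithm receives $H=A+\gamma G$ and makes adaptive queries $(x,\alpha,\omega)$. Here $x\in\mathcal X$, and the entries of $\alpha\in(\mathbb C\setminus\{0\})^m$ and $\omega\in\square^m$ are complex rationals times powers of two. The algorithm has negligible advantage in distinguishing the answers*
$$\big((Ax)_f\operatorname{Round}(\alpha_f;\omega_f)\big)_f\qquad\text{and}\qquad\big((Ax)_f\operatorname{Blur}(\alpha_f)\big)_f .$$

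*Proof.* Consider samples $(\mathbf c,(b_{fi})_{f,i})$ with $b_{fi}=\langle\mathbf c,\mathbf s_{fi}\rangle+e_{fi}\bmod q$, for $mn$ independent secrets and fresh independent errors. They are indistinguishable from uniform samples. Indeed, Assumption 3 lets us replace the $mn$ components by uniform ones one at a time, generating the other components ourselves.

We build a distinguisher for such samples. It draws independent standard complex Gaussian matrices $A',G'$ and hands $A'+\gamma G'$ to the algorithm. For each query and each $f$, it proceeds as follows.

1. Take two fresh samples. For each, apply Lemma 11 to the pairs $(\mathbf c,b_{fi})$, $i=1,\dots,n$, using a common $U$ and independent copies of $U'$.
2. Use the two results as real and imaginary parts. This gives $v$, uniform on $N\square$, and $z_1,\dots,z_n\in\square$.
3. Return the value $Y$ of (7) for $\alpha_f$, $\omega_f$, $w'=(A'x)_f$ and $z=\sum_ix_iz_i$.

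By Lemma 6, $A'$ is regular except with negligible probability, and then $w'$ is a valid input for (7).

*Uniform samples.* The $z_i$ are uniform on $\square$ and independent of each other and of $v$. Some $x_i$ is a nonzero Gaussian integer, and multiplication by it preserves the uniform distribution on $\mathbb C/\mathbb Z[\iota]$. Thus Lemma 12(b) applies to every coefficient, conditionally on everything generated before it. Summing polynomially many errors $O(\gamma)$, we find that the algorithm's view is negligibly close to that of the Blur experiment with key $A'$.

*LWE samples.* Condition on the secrets, and let $\Delta$ be the real matrix with entries $\delta(\mathbf s_{fi})$. Put $\eta=(\Delta x)_f$. Lemma 11 gives $\operatorname{dist}(z_i-v\Delta_{fi})\le5d^2/q$. The $x_i$ are Gaussian integers and $\|x\|_1\le nP$. Together with (6), this gives $N\eta\in\mathbb Z[\iota]$ and
$$\max\big(|\eta|,\ \operatorname{dist}(z-v\eta),\ \|\Delta\|_{\mathrm F}\big)\le\frac{5d^2mnP}{q}\le5d^2\gamma\,\tau\le\tau .$$
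So Lemma 12(a) applies to every coefficient. The answers are therefore negligibly close to those of the Round experiment with key $A=A'+\Delta$.

The matrix handed to the algorithm equals $A+\gamma G$ with $G=G'-\Delta/\gamma$. The pair $(A,G)$ is a standard Gaussian pair shifted by a vector of norm at most $2\tau/\gamma\le2\gamma$. Hence it is $O(\gamma)$-close to an unshifted pair, and the entire view is negligibly close to that of the Round experiment.

Finally, the reduction is efficient. The factor $2^{-j}$ only changes an exponent, and all other numbers in (7) have modulus at most $2^{\operatorname{poly}(\lambda)}$. The discontinuous steps are the two roundings in (7) and the extraction of the digits that the algorithm reads. Each acts on a variable with density at most $2^{\operatorname{poly}(\lambda)}$. Polynomially many guard digits therefore reproduce the exact computation except with negligible probability. A non-negligible advantage would thus contradict Assumption 3. ∎

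Proposition 9 is part (a) of Theorem 5. For part (b), apply Proposition 13 with $\omega=0$ and with $\alpha$ drawn from the sampler of $\mathcal D_0$. By Definition 1 and (5), the Blur answers are then negligibly close to those of the ideal oracle. This proves the theorem.

## V. Attacks on general filter distributions

The filter of Theorem 8(a) has an enormous dynamic range. We now show that this is unavoidable. No hardness assumption is used in this section.

### A. A no-go result for arbitrary keys

**Theorem 14.** *Let $n,P\ge2$ and $L\ge1$. Suppose that, almost surely, each $|\widehat h(f)|$ is either zero or in $[e^{-L},e^L]$. Let $Q$ be any key for which some plaintext has a nonzero ciphertext with probability at least $1/2$. There is an attack, depending only on $m$ and $n$, with advantage at least $c/(nm^3L^3)$. It makes two queries, and it uses only $2$-sparse plaintexts of norm $\sqrt2$.*

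*Proof.* Eve chooses a frequency $f$ and an index $i$ uniformly, and puts $i'=i+1$ modulo $n$. She takes $(x^0,x^1)$ uniformly among the pairs
$$(e_i+e_{i'},\,e_i-e_{i'}),\qquad(e_i+\iota e_{i'},\,e_i-\iota e_{i'}),\qquad((1+\iota)e_i,\,(1+\iota)e_{i'}).$$
To *label* a ciphertext, she computes $\ln|\widehat y(f)|^2$ to accuracy $0.1$ and takes the floor. She uses a special label if $\widehat y(f)=0$.

She requests one encryption of each of $x^0$ and $x^1$, and submits this pair as her challenge. Let $I_0$ and $I_1$ indicate whether the challenge label agrees with the respective reference label. She outputs $1$ with probability $(1+I_1-I_0)/2$. If $\pi^b$ is the distribution of the label of an encryption of $x^b$, her conditional advantage is $\frac12\|\pi^1-\pi^0\|_2^2\ge0$. It suffices to find one good choice among her $3mn$ choices.

By hypothesis, some $f$ has $A_{f,:}\ne0$ and $p:=\Pr(\widehat h(f)\ne0)\ge1/(2m)$. Choose $i$ with $A_{fi}\ne0$. For each of the three pairs, the two values $|(Ax^b)_f|^2$ have sum $S=2(|A_{fi}|^2+|A_{fi'}|^2)$. Expanding shows that the squares of the three differences add up to $S^2$. For one pair, the larger value is therefore at least $2+\sqrt3>e^{1.2}$ times the smaller. By symmetry, suppose that the larger value belongs to $x^1$.

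If $(Ax^0)_f=0$, the probabilities of the special label differ by $p$. Otherwise, the integer labels of $x^0$ lie in an interval of at most $J=4L+3$ integers, and one of them, $k$, has $\pi^0(k)\ge p/J$. For a common filter with $\widehat h(f)\neq0$, the label of $x^1$ exceeds that of $x^0$ by at least one. Hence
$$\sum_{k'\le k}\big(\pi^0(k')-\pi^1(k')\big)\ge\pi^0(k)\ge p/J .$$
The sum has at most $J$ nonzero terms. In both cases $\|\pi^1-\pi^0\|_2^2\ge p^2/J^3$, so the advantage is at least $1/(24nm^3J^3)$. ∎

**Remark 15.** The theorem covers every filter whose taps are fixed-point numbers of polynomial length. Suppose that the taps lie in $2^{-b}\mathbb Z[\iota]$ and have modulus at most $2^b$. Then $2^b\widehat h(f)$ is an algebraic integer of degree at most $2m$, and its conjugates have modulus at most $m4^b$. If it is nonzero, the product of these moduli is at least one. So the hypothesis holds with $L=O(m(b+\log m)+1)$, and no such filter makes BCS semantically secure.

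### B. An optimal attack for Gaussian keys

**Theorem 16.** *Let the key be Gaussian, and let $\mathcal D$ be any filter distribution of spread at most $L$, where $L\ge1$. Let $x^0,x^1$ be orthogonal plaintexts of equal norm. With $O(mL^5)$ queries and the challenge pair $x^0,x^1$, Eve achieves advantage at least $c\min(1,\sqrt m/L)$.*

*Proof.* Write $\ell(y)=(\ln|\widehat y(f)|)_f$, and let $\Sigma$ be the covariance matrix of $\ell(h)$. Then $\operatorname{tr}\Sigma\le mL^2$. Define $D$ by (3). Since $Ax^0$ and $Ax^1$ are independent, the entries of $D$ are independent centred logistic variables with variance $\pi^2/12$ and density at most $1/2$.

If $\|D\|_2\le t\sqrt m$, at least half of the entries have modulus at most $\sqrt2t$. Markov's inequality therefore gives
$$\Pr(\|D\|_2\le t\sqrt m)\le3t.\tag{9}$$

Put $r=\lceil CmL^5\rceil$ and $a=m/864$. The attack has three steps.

1. Request $r$ encryptions of each plaintext. Let $\bar D$ be the mean of $\ell(y)$ for $x^1$ minus the mean for $x^0$.
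2. Obtain the challenge ciphertext $y$ and one more encryption $y'$ of $x^0$.
3. Draw $\vartheta$ uniformly from $[a,2a]$, and output $1$ if $\langle\bar D,\ell(y)-\ell(y')\rangle>\vartheta$.

Condition on $D$ and $\bar D$. The statistic in step 3 equals $S-S'+b\mu$, where $\mu=\langle\bar D,D\rangle$. Here $S,S'$ are independent copies of $\langle\bar D,\ell(h)\rangle$, with variance $\varsigma^2=\bar D^{\mathsf T}\Sigma\bar D$. If $\mu\ge0$, the conditional advantage is $\Pr(\vartheta-\mu<S-S'\le\vartheta)\ge0$. If $\mu\ge3a$, it is at least
$$\Pr(|S-S'|<a)\ge\frac{9/16}{4\varsigma/a+1}.\tag{10}$$
To see (10), note that $S$ is within $2\varsigma$ of its mean with probability at least $3/4$. Cover this range by at most $4\varsigma/a+1$ disjoint half-open intervals of length $a$, and apply the Cauchy–Schwarz inequality to their probabilities.

It remains to control $\mu$ and $\varsigma$. The error $E=\bar D-D$ is independent of $D$, is centred, and has covariance $2\Sigma/r$. By (9) and Markov's inequality, with $t=(L^2/r)^{1/3}$,
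$$p_0:=\Pr\big(\|E\|_2>\tfrac12\|D\|_2\big)\le3t+\frac{8L^2}{rt^2}=11t\le\frac{11}{C^{1/3}L}.$$
Outside this event, $\mu\ge\|D\|_2^2/2$. By (9), we have $\|D\|_2^2/2\ge m/288=3a$ with probability at least $3/4$. For $C\ge2$,
$$\mathbb E\varsigma^2=\frac{\pi^2}{12}\operatorname{tr}\Sigma+\frac2r\operatorname{tr}\Sigma^2\le2mL^2,$$
so $\varsigma^2\le8mL^2$ with probability at least $3/4$.

Thus, with probability at least $1/2-p_0$, the bound (10) applies and is at least $c_1\min(1,\sqrt m/L)$ for an absolute $c_1>0$. The conditional advantage is negative with probability at most $p_0$. The total advantage is therefore at least
$$(\tfrac12-p_0)\,c_1\min(1,\sqrt m/L)-p_0 .$$
Since $\min(1,\sqrt m/L)\ge1/L$, a large enough $C$ proves the claim. ∎

**Corollary 17.** *Suppose that Assumption 3 holds, that the key is Gaussian, and that $L\ge2$ is efficiently computable and polynomially bounded. Let the challenge pair come from a set $\mathcal X_0\subseteq\mathcal X$ of at most $e^{\sqrt m}$ plaintexts of equal norm, two of which are orthogonal. Among filter distributions of spread at most $L$ that permit efficient decryption, the smallest achievable advantage of efficient attacks is*
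$$\Theta\big(\min(1,\sqrt m/L)\big).$$

*Proof.* Theorem 16 gives the lower bound. The rounded version of $\mathcal N_{L/2}$ has spread at most $L$, permits decryption by Theorem 5(a), and attains the upper bound by Theorem 8(b). ∎

## VI. Unquantized plaintexts

The precision required in Theorem 5 grows with $n$, so its ciphertexts contain more bits than the plaintexts. One dependent row in the key removes this drawback.

Let the rows $1,\dots,m-1$ of $A$ form a standard complex Gaussian matrix $A_\circ$. Set $A_{0,:}=aA_{1,:}$ for an independent standard complex Gaussian number $a$. Use the parameters (1) for $m=n=P=1$, which depend only on $\lambda$. Fix a pseudorandom generator with $\lambda$-bit seeds; one exists under Assumption 3 [23]. The public filter distribution is as follows.

1. Draw a seed $\sigma\in\{0,\dots,2^\lambda-1\}$ uniformly. Run the sampler of $\mathcal N_{2^\lambda}$ on the generator's output to obtain $\alpha$.
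2. Put $\omega=2^{-7}(1+\sigma2^{-\lambda})$, and draw a uniform unit scalar $\theta$.
3. Using fresh randomness, set
$$\widehat h(f)=\theta\operatorname{Blur}(\alpha_f)\quad(f\ge1),\qquad \widehat h(0)=\widehat h(1)\operatorname{Round}(\alpha_0/\alpha_1;\omega).$$

The factor $\theta$ makes this distribution phase symmetric in the sense of [1]. Plaintexts are now arbitrary nonzero vectors. In Attack model 2, Eve writes their real and imaginary parts as fractions of binary integers.

**Theorem 18.** *This instance of BCS has the following properties.*

*(a) Suppose that $A_\circ/\sqrt{m-1}$ has restricted isometry constant $\delta_{2s}\le1/2$. For every $s$-sparse $x\in\mathbb C^n$ with $(Ax)_1\ne0$, Bob efficiently finds $x^\sharp$ with $\|x^\sharp-\theta x\|_2\le C2^{-\lambda}\|x\|_2$.*

*(b) Under Assumption 3, it is semantically secure.*

The isometry condition holds with probability at least $1-2e^{-cm}$ once $m\ge Cs\ln(en/s)$ [3, Ch. 9]. For each fixed $x\neq0$, the condition $(Ax)_1\ne0$ holds almost surely.

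*Proof.* (a) The plaintext cancels in the ratio $a\,\widehat y(1)/\widehat y(0)=2^j\tilde g$. Bob rescales this number by a power of two so that its modulus lies in $[2^{B+2},2^{B+4}]$. By (2), he obtains $2^\kappa\tilde g$ for some $\kappa\in\{0,\dots,5\}$.

The real part of this number is within $32\beta\le\gamma^3$ of $2^\kappa(\operatorname{Re}\lfloor g\rfloor+\omega)$. The latter is a multiple of $2^{-\lambda-7}$, so Bob finds it exactly by rounding. Its fractional part is $2^\kappa\omega<1/2$, and the $\lambda$ binary digits after the leading one are those of $\sigma$.

Bob now regenerates $\alpha$ and forms $v_f=\widehat y(f)/\alpha_f$ for $f\ge1$. Since $(1+\gamma\xi_f)v_f=\theta(Ax)_f$, we have
$$\|A_\circ(\theta x)-v\|_2\le\gamma\|v\|_2\le2\gamma\sqrt{m-1}\,\|x\|_2 .$$
For a matrix with $\delta_{2s}\le1/2$, quadratically constrained basis pursuit recovers every $s$-sparse vector with error at most a constant times the given noise bound [3, Thm. 6.12]. Applying it to $A_\circ/\sqrt{m-1}$ proves (a).

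(b) We change the encryption oracle three times, each time with negligible effect on Eve's advantage.

First, replace $\operatorname{Round}(\alpha_0/\alpha_1;\omega)$ by $\operatorname{Blur}(\alpha_0/\alpha_1)$. This is justified by Proposition 13 for the $1\times1$ key $a$. A distinguisher generates everything except $a$, queries $(1,\alpha_0/\alpha_1,\omega)$, and multiplies the answer by $\widehat y(1)$ to obtain $\widehat y(0)$.

Second, the seeds now enter only through the generator, so we may replace its outputs by independent random bits.

Third, by Definition 1 and (5), we may replace $\alpha$ by $\widehat h_0$ with $h_0\sim\mathcal N_{2^\lambda}$.

Each ciphertext is now $h_0*Qx$, with its Fourier coefficients multiplied by random factors that Eve could generate herself. As in the proof of Theorem 8, even given the key, the two possible challenge ciphertexts are $2^{-\lambda-1}\|D\|_2$-close. Here $D$ is given by (3), and $D_0=D_1$.

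Clearing a common denominator from the challenge pair leaves $D$ unchanged. It produces Gaussian integer vectors of norm at most $P'$, where $\log P'$ is polynomial in Eve's running time. Lemma 6, applied to $A_\circ$ and $P'$, bounds $\|D\|_2$ by a polynomial for all such pairs, except with negligible probability. The advantage is therefore negligible. ∎

Bob needs $B+O(\lambda)$ mantissa digits of the first two coefficients and $O(\lambda)$ digits of the others. With the smallest admissible $m$, a unit-norm plaintext thus has a ciphertext of $O(\lambda s\log(en/s))+\operatorname{poly}(\lambda)$ bits, where the polynomial does not depend on $n$.

## VII. Discussion

The phases and the moduli of $\widehat y$ behave differently. Phases lie in a compact group and can be masked perfectly, and rounding makes such a mask removable for Bob. Log-moduli lie on the real line, where a shift can only be concealed by making the distribution wide. For this reason LWE protects the key already for a Gaussian filter, whereas no hardness assumption removes the advantage $\sqrt m/L$ against the plaintext.

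The positive results have limits. Our filters are dense, their spectra must be stored with long exponents, and decryption depends on low-order digits. They suit a digital channel and cannot be supplied by a physical fading channel. The filters of Theorem 5 need not be phase symmetric, and we make no claim about chosen-ciphertext attacks.

The negative results apply to the sparse filters for which BCS was designed. For example, a filter with a fixed number of independent standard complex Gaussian taps, at independently chosen positions, has spread $\pi/\sqrt{24}<1$. Theorem 16 then gives Eve constant advantage after $O(m)$ queries, although such filters can defeat the covariance-based attack of [1].

We do not know whether short ciphertexts and efficient decryption, as in Theorem 18, can be achieved with a key whose rows are all independent.

## VIII. Conclusion

Under LWE, a public filter distribution suffices to make BCS semantically secure, with one Gaussian key reused for any polynomial number of messages. Efficient decryption places essentially no restriction on the coarse shape of the filter distribution, since it can be arranged by an exponentially small perturbation. What limits security is the dynamic range of the filter. A polynomially bounded log-spectrum always permits an attack, and for Gaussian keys the rounded log-normal filter attains the optimal trade-off up to a constant factor.
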